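# The Worst-Case Price of Linear Learning in Changing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker uses noisy signals to track one of $K$ hidden states, which switches at random. In the symmetric model of Klumpp (2005), simulations suggest that well-tuned exponential smoothing earns almost the whole Bayesian gain over uninformed choice. We study the share of this gain that it can guarantee over all switching rates and signal precisions in that model. The guarantee is positive for every $K$. As $K\to\infty$ it equals $K^{-\gamma+o(1)}$, for an explicit constant $\gamma=0.0512\ldots$. The polynomial loss is caused by the exponential weights: a plurality vote over a well-chosen window guarantees a share of at least $1/(2\ln K+12)$. However, no rule that weights signals by their age guarantees more than $(\ln K)^{-1/2+o(1)}$, even if the weights are tuned to the environment.

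## 1 Introduction

An agent in a changing world has to discount old evidence. Bayes' rule does this optimally but non-linearly, while exponential smoothing needs only a weighted average. Klumpp (2005) asks how much the simpler rule costs. He identifies environments in which it costs nothing, because only the last signal matters. Elsewhere he relies on simulations. In the discrete-action cases he reports, with up to ten states, the best smoothing rule earns more than 98% of the Bayesian gain. Related findings have made exponential smoothing a common model of human learning (Yu and Cohen (2008), Ryali et al. (2018)).

Simulations cannot tell whether this performance is a property of the rule or of the environments tried. We therefore ask for a guarantee. Within Klumpp's symmetric model, an adversary chooses the switching rate and the signal precision. The agent learns both and then chooses her smoothing parameter. What share of the Bayesian gain can she secure?

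With $K$ states, the share is positive and equals $K^{-\gamma+o(1)}$ as $K\to\infty$, where

$$
\kappa=\max_{y>0}\frac{2(1-e^{-y})^2}{y}=0.8145288\ldots,\qquad 
\gamma=\frac{1-\sqrt\kappa}{1+\sqrt\kappa}=0.05124\ldots
$$

Thus the near-optimality of exponential smoothing fails with many states, but it fails very slowly. We also show that a moving window loses at most a logarithmic factor, and that no weighting of signals by age loses only a constant factor.

The closest theoretical work fixes the states and signal distributions and lets switches become rare. Khasminskii and Zeitouni (1996) find the Bayes error in this limit. Khammassi et al. (2024) and Zhao et al. (2026) show that geometric discounting attains its order. Pambukyan and Nersisyan (2026) obtain constants: with two symmetric states and Gaussian noise, windows make twice as many errors as Bayes' rule, and exponential weights at most $2\ln2$ times as many. Our guarantees hold simultaneously for all switching rates and precisions, and our worst-case criterion ranks these two rules in the opposite order when $K$ is large.

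The constant $\kappa$ is classical. It is the efficiency of exponential weights for detecting a shift in Brownian drift (Srivastava and Wu (1993)). The main work here is to show that it governs the worst case in a categorical model, where signals may be far from Gaussian and earlier states compete with the current one.

Sections 2 and 3 describe the model and the performance measures. Section 4 treats exponential smoothing, and Section 5 other linear rules. Section 6 discusses the scope of the results. The proofs are in Appendix A.

## 2 Learning in Changing Environments

There are $K\ge2$ states. In each period the state switches with probability $\varepsilon\in(0,1-1/K)$, to a uniformly chosen other state. The signal equals the state with probability $p\in(1/K,1)$, and equals each other value with probability $\hat p=(1-p)/(K-1)$. We call $(p,\varepsilon)$ the *environment*. The agent earns one if her action matches the next signal, and zero otherwise.

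We use the stationary process and index signals by age, so $m_0$ is the latest. Let $\omega$ be the state that generated $m_0$.

### 2.1 Bayesian learning

The *accuracy* of a rule that chooses $d$ is $A=\Pr[d=\omega]$. Put

$$
s=p-\hat p,\qquad \theta=1-\frac{K\varepsilon}{K-1}.
$$

The rule's expected payoff is $1/K+s\theta(A-1/K)$. Bayes' rule maximizes accuracy, and hence payoff. We denote its accuracy by $A_B$.

### 2.2 Linear learning

A *linear rule* is a summable sequence of real weights $(w_i)_{i\geq0}$. It chooses a state $k$ with the highest score $\sum_i w_i\mathbf 1\{m_i=k\}$, breaking ties uniformly. *Exponential smoothing* has $w_i=(1-\alpha)^i$ with $0<\alpha<1$. For $\alpha>1/2$ it follows the last signal and has accuracy $p$. A *window rule* has $w_i=\mathbf 1\{i<n\}$.

In a given environment, let $A_E$, $A_W$ and $A_L$ be the suprema of accuracy over exponential smoothing rules, window rules and all linear rules.

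## 3 Relative Performance Measures

Uninformed choice earns $1/K$. Write $\Delta_j=A_j-1/K$ for $j\in\{B,E,W,L\}$. Klumpp's measure $C^*(\alpha)$ divides the payoff gain of exponential smoothing by the Bayesian payoff gain, so $\sup_\alpha C^*(\alpha)=\Delta_E/\Delta_B$. The *guarantee* of a class of rules is

$$
\Gamma_j(K)=\inf_{p,\varepsilon}\frac{\Delta_j}{\Delta_B},\qquad j\in\{E,W,L\}.
$$

## 4 The Guarantee of Exponential Smoothing

We first determine how inaccurate the best smoothing rule can be, given the accuracy of Bayes' rule. Define

$$
\varphi(x)=\frac{x}{x+\kappa(1-x)}.
$$

**Theorem 1.** *Fix $x\in(0,1)$. As $K\to\infty$,*

$$
\inf\{A_E:\ (p,\varepsilon)\text{ satisfies }A_B\ge K^{-x}\}=K^{-\varphi(x)+o(1)}.
$$

The difference $\varphi(x)-x$ is largest at $x=\sqrt\kappa/(1+\sqrt\kappa)$, where it equals $\gamma$. Together with an analysis of environments in which all rules are barely better than chance, this gives the main result.

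**Theorem 2.** *There is an absolute constant $c>0$ such that $\Gamma_E(K)\ge c/(K\sqrt{\ln K})$ for every $K\ge2$. As $K\to\infty$,*

$$
\Gamma_E(K)=\inf_{p,\varepsilon}\ \sup_\alpha C^*(\alpha)=K^{-\gamma+o(1)}.
$$

The intuition is as follows. With weak signals, the true state must beat the luckiest of $K-1$ rivals. It does so mainly when it has persisted unusually long. Exponential weights underweight the early part of this spell and also count noise from before it, so they retain at most a fraction $\kappa$ of the squared signal-to-noise ratio. Because success is a rare event, this constant loss of information changes the exponent of its probability. Lemma 7 supplies the inequality showing that stronger signals do not produce a larger loss.

## 5 Other Linear Rules

**Theorem 3.** *For every $K\ge2$,*

$$
\Gamma_L(K)\ge\Gamma_W(K)\ge\frac1{2\ln K+12}.
$$

*As $K\to\infty$, $\Gamma_L(K)\le(\ln K)^{-1/2+o(1)}$.*

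A window can match the length of the spells that matter most. It cannot match all of them, because their lengths vary. Bayes' rule lets the data determine how far back to look, and no fixed weights can imitate this.

## 6 Discussion

The factor $K^{-\gamma}$ halves only when $K$ grows about 750,000-fold, so it is unsurprising that simulations with ten states show little loss. Our worst environments have weak signals and slow switching. They make the loss large relative to the value of learning, although that value is itself small.

Two questions remain open. We do not close the gap between the powers $1$ and $1/2$ of $\ln K$ in Theorem 3. Also, our constants for fixed $K$ are crude, and do not establish the near-100% performance seen in simulations with two states.

## Appendix A: Proofs

### Preliminaries

Write

$$
L=\ln K,\qquad r=p/\hat p=e^M,\qquad \delta=r-1,\qquad \theta=e^{-\eta},\qquad h=K\eta.
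$$

Then $s=\delta/(K+\delta)$ and $p=r/(K+\delta)$. Positive constants $c,C$ are absolute, or depend only on parameters declared fixed.

The model has an equivalent description. In each period the state is redrawn uniformly with probability $1-\theta$. Signal $m_i$ is *truthful* with probability $s$, in which case it equals the state $\omega_i$. Otherwise it equals an independent uniform variable $U_i$. A *regime* is a spell between redraws. The number $\tau$ of signals in the current regime satisfies $\Pr[\tau\ge n]=\theta^{n-1}$. Given $\tau$, the earlier states form a stationary chain independent of $\omega$.

To *mute* a truthful signal of the current regime is to replace it by $U_i$. For nonnegative weights, muting cannot help $\omega$. If all such signals are muted, every rule has accuracy $1/K$. Hence, for nonnegative weights,

$$
A-1/K\ge\theta^{n-1}(A'-1/K),\qquad A\ge\theta^{n-1}A', \tag{1}
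$$

where $A'$ is the accuracy conditional on $\tau\ge n$, after any muting.

Let $1/K+g_n$ be the best accuracy from $n$ signals about a constant state. It is attained by plurality. Revealing $\tau$ can only help the Bayesian, so

$$
\Delta_B\le\sum_{n\ge1}(1-\theta)\theta^{n-1}g_n. \tag{2}
$$

Finally, define

$$
\sigma=\min\{1,\ \delta\max(1,h^{-1/2})\},\qquad
\Psi(t)=\frac{r^t-1}{t}-\delta=M\int_0^1(e^{tMx}-e^{Mx})\,dx .
$$

The function $\Psi$ is convex, $\Psi(1)=0$, and $\Psi(t)\ge(t-1)M\delta/2$ for $t\geq1$.

### An upper bound for Bayes' rule

**Lemma 4.** *(a) If $1\le\nu\le t$, $0<\zeta<1$ and $\nu\Psi(t)\le\min\{(1-\zeta)h,K\}$, then $\Delta_B\le 3K^{-1+\nu/t}/(\zeta\nu)$.*

*(b) If $q\ge1$ and $\sigma\le1/(2q)$, then $\Delta_B\le12q\sigma K^{-1+1/q}$. In every environment, $\Delta_B\le12\sigma$.*

*Proof.* We use a moment bound of the kind introduced by Arimoto (1973). Let $\Lambda_k$ be the likelihood ratio of $n$ signals from state $k$ against uniform signals. Under the uniform law,

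$$
\mathbb E\Lambda_k^t=\left[\frac{1+(r^t-1)/K}{(1+\delta/K)^t}\right]^n\le e^{nt\Psi(t)/K}.
$$

Since $\Lambda-1\le\Lambda^\nu/\nu$,

$$
g_n=\frac1K\,\mathbb E\big(\max_k\Lambda_k-1\big)\le\frac{(K\,\mathbb E\Lambda_1^t)^{\nu/t}}{\nu K}\le\frac{K^{-1+\nu/t}}{\nu}\,e^{n\nu\Psi(t)/K}.
$$

Insert this in (2). The geometric sum is at most $e(1-\theta)/(1-\theta^\zeta)\le e/\zeta$, which proves (a).

For (b), take $\nu=1/(2q\sigma)$, $t=q\nu$ and $\zeta=1/2$. Then $tM\le1/2$, so $\Psi(t)\le tM^2$ and $\nu\Psi(t)\le\min(1,h)/4$. Now apply (a). The last claim follows from $q=1$ if $\sigma\le1/2$, and is trivial otherwise. ∎

### A floor for exponential smoothing

**Lemma 5.** *In every environment, $\Delta_E\ge c\sigma/(K\sqrt L)$.*

*Proof.* Following the last signal gives $\Delta_E\ge\min(1,\delta)/(4K)$. This suffices if $\delta\ge1$ or $hL\ge1$. Otherwise put

$$
y=\min\{\delta^{-2},1/(hL)\}>1,\quad R=Ky,\quad w_i=e^{-i/R},\quad n=\lceil R(L+C_0)\rceil ,
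$$

where $C_0$ is a large constant. Then $\theta^{n-1}\ge c$. Condition on $\tau\ge n$, and let $\mathbb E_*$ refer to the fully muted law. Put

$$
X_k=\sum_{i<n}w_i(\mathbf 1\{m_i=k\}-1/K),
$$

and let $O_k$ be the corresponding sum over $i\ge n$.

**Step 1.** We show $\mathbb E_*X_d\ge c_1\sqrt y$. The difference $X_1-X_2$ has variance $V\ge y/2$ and fourth moment at most $3V^2+V\le5V^2$. Hence

$$
\mathbb E_*\max_kX_k\ge\tfrac12\mathbb E_*|X_1-X_2|\ge c\sqrt y .
$$

Given the states, both the absolute mean and the standard deviation of $O_k$ are at most $2e^{-n/R}\sqrt y$. Thus $\mathbb E_*\max_k|O_k|\le4e^{-C_0}\sqrt y$. The claim follows from $X_d\ge\max_kX_k-2\max_k|O_k|$.

**Step 2.** Let $u=c_0\delta$, with $c_0\le1/2$ small. Mute so that signal $i<n$ is truthful with probability $uw_i/K\le s$, and mute the rest of the current regime. The likelihood ratio against the fully muted law is

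$$
\Lambda=\prod_{i<n}\big(1+uw_i(\mathbf 1\{m_i=\omega\}-1/K)\big).
$$

Using $\Lambda\ge1+\ln\Lambda$ and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get $\Lambda\ge1+(u-u^2)X_\omega-3u^2y$. Under the muted law $\omega$ is independent of the signals. Since $u\sqrt y\le c_0$,

$$
A'-\frac1K\ge\frac{(u-u^2)\mathbb E_*X_d-3u^2y}{K}\ge\frac{c\,\delta\sqrt y}{K}\ge\frac{c\sigma}{K\sqrt L}.
$$

Now use (1). ∎

### Strong signals

**Lemma 6.** *As $K\to\infty$, uniformly over environments with $M\ge\sqrt L$, we have $A_E\ge K^{-o(1)}A_B$.*

*Proof.* Since $A_E\ge p$, we may assume $p<L^{-3}$. Then $s\ge p/2$ and $r\le2Kp$.

**Step 1.** Let $N$ count the signals equal to $\omega$ in the current regime, and put $x_j=\Pr[N\ge j]$. For $j\ge1$,

$$
x_j\le p^j\,\mathbb E\binom\tau j=\theta^{j-1}\Big(\frac p{1-\theta}\Big)^j.
$$

On $\{N<j\}$ the likelihood ratio against the fully muted law is at most $r^{j-1}$. Hence $A_B\le x_j+r^{j-1}/K$. Take the least $j$ with $r^j/K\ge x_j$. Then $1\le j\le\sqrt L+1$, and

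$$
A_B\le2\max_{i\in\{j-1,j\}}\min\{x_i,\ r^i/K\}.
$$

It suffices to show $A_E\ge cL^{-Ci}\min\{x_i,r^i/K\}$ for $i\le\sqrt L+1$. For $i\le1$ this follows from $A_E\ge p$.

**Step 2.** For $i\ge2$, let

$$
y=\min\Big\{\frac1\eta,\ \frac1{4pL^2},\ \frac{K^{1-1/i}}{2L^2}\Big\},\qquad n=\max\{i,\lfloor y\rfloor\}.
$$

For large $K$, the last two entries of the minimum exceed $i$, so they are at least $n$. Give age $l$ the weight $e^{-l/R}$, where $R=2in$. Put $H=\lceil3RL\rceil\le nL^2$. Ages from $H$ onward have total weight at most $1/4$.

Suppose $\tau\ge n$ and at least $i$ of the latest $n$ signals are truthful. Then $\omega$ scores more than $i-1/2$. Independently, with probability at least $1-sH-K(H/K)^i\ge1/2$, no signal with age in $[n,H)$ is truthful and no value occurs $i$ times among $U_0,\dots,U_{H-1}$. In that case every rival scores at most $i-3/4$. Therefore

$$
A_E\ge\tfrac14\theta^{n-1}(np/2i)^i .
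$$

If $y=1/\eta$, then $\theta^{n-1}\ge\theta^{i-1}/e$ and $n\ge1/(4(1-\theta))$, so $A_E\ge L^{-Ci}x_i$. Otherwise $\theta^{n-1}\ge1/e$ and $n\ge y/2$. The two remaining cases give $A_E\ge L^{-Ci}$ and $A_E\ge L^{-Ci}r^i/K$, respectively. ∎

### The key inequality

Let $\ell_0=1.2564312\ldots$ be the positive root of $e^\ell=1+2\ell$. It is the maximizer in the definition of $\kappa$. We use three pairs $(x_0,x_1)$:

$$
\text{I}=\big(\kappa/2,\ 2(1-e^{-\ell_0})\big),\qquad \text{II}=(1/2,\ 6/5),\qquad \text{III}=(2/3,\ 1).
$$

For a pair, put $\ell=\ln(x_1/x_0)$. Let $\rho(x)=1$ for $x\le x_0$ and $\rho(x)=r$ for $x>x_0$. Pair I satisfies $\ell=\ell_0$ and $x_1-x_0=\kappa\ell=x_1^2/2$.

**Lemma 7.** *Let $M>0$, $t>1$, $b=\varphi(1-1/t)$ and $T=M/(1-b)$. One of the three pairs satisfies*

$$
\int_0^{x_1}\big[\rho(x)(e^{bTx}-1)-b(e^{Tx}-1)\big]\frac{dx}x\ \ge\ \ell\,\Psi(t). \tag{3}
$$

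*Proof.* We use pair I for $T\le5/4$, pair II for $5/4\le T\le6$, and pair III for $T\ge6$. Convexity and sign-change arguments reduce the claim to finitely many numerical evaluations.

**Step 1.** Put $f(y)=e^{Ty}$ and $\lambda=1-\kappa$. Square brackets denote divided differences. We have $r=f(1-b)$ and $tM=T(1-b\lambda)$, so

$$
\Psi(t)=(1-b)f[0,1-b\lambda]-f(1-b)+1.
$$

Use the identity

$$
bf(x)+(1-b)f(z)-f(bx+(1-b)z)=b(1-b)(x-z)^2f[x,\,bx+(1-b)z,\,z]
$$

with $z=1$ for $x>x_0$, and with $z=0$ for $x\le x_0$. The left side of (3) minus the right side then equals $b(1-b)N(T,b)$, where

$$
N=\ell\lambda f[0,1-b\lambda,1]-\int_{x_0}^{x_1}(1-x)^2f[x,1-b+bx,1]\frac{dx}x-\int_0^{x_0}x\,f[0,bx,x]\,dx .
$$

**Step 2.** Divided differences of $f$ are positive and increasing in their nodes. Thus both integrals are convex in $b$, and

$$
\partial_b^2N\le2\ell\lambda^3f[0,1,1,1,1].
$$

Since $\lambda^3/4<0.0016$, comparison with the chord on $[0,1]$ gives $N(T,b)\ge\min\{P_0(T),P_1(T)\}$, where

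$$
P_j(T)=N(T,j)-0.0016\,\ell\,f[0,1,1,1,1].
$$

Expanding $f$ gives $P_0=\sum_{n\ge2}u_nT^n/n!$ and $P_1=\sum_{n\ge2}v_nT^n/n!$, with

$$
\begin{aligned}
u_n&=n(x_1-x_0)-\kappa\ell(n-1)-\frac{x_1^n}n-0.0016\,\ell\binom{n-1}3,\\
v_n&=\frac n{n-1}(x_1^{n-1}-x_0^{n-1})-\frac{n-1}n x_1^n-\ell\kappa^{n-1}-0.0016\,\ell\binom{n-1}3 .
\end{aligned}
$$

Summing these series gives the following rounded values. Terms with $n>40$ contribute less than $10^{-8}$.

| Pair | $T$ | $P_0(T)$ | $P_1(T)$ |
|---|---|---|---|
| I | 5/4 | 0.0049 | 0.0033 |
| II | 5/4 | 0.0247 | 0.0063 |
| II | 6 | 22.1 | 24.8 |
| III | 6 | 54.7 | 7.8 |

**Step 3.** For pair I, both coefficient sequences vanish at $n=2$, are positive at $n=3$, and are negative for $n\ge4$. For pair II, both are negative at $n=2$, positive for $3\le n\le8$, and negative for $n\ge9$. For $n\le11$ these signs follow by evaluation. For larger $n$, note that $u_n$ is concave in $n$, and that $v_n<0$ because $(n/(n-1))^2<x_1$.

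By Descartes' rule of signs for power series, each $P_j$ has at most one positive zero for pair I, and at most two for pair II. For pair I, it is positive near zero and at $5/4$, hence on $(0,5/4]$. For pair II, it is negative near zero and for large $T$, and positive at $5/4$ and $6$. Hence it is positive on $[5/4,6]$.

**Step 4.** For pair III, the integral representation of second divided differences gives $b(1-b)N=T^2\int_0^1e^{Ty}k(y)\,dy$. With $z=1-y$,

$$
\begin{aligned}
k(y)={}&\ell\min\Big\{(1-b)z,\ \frac{b(1-b)\lambda y}{1-b\lambda}\Big\}
-\int_{2/3}^1\min\{(1-b)z,\ b(y-x)\}_+\frac{dx}x\\
&-\int_0^{2/3}\min\{(1-b)y,\ b(x-y)\}_+\frac{dx}x .
\end{aligned}
$$

Let $y\ge2/3$. The last integral vanishes. The first integral is at most $\ell(1-b)z$. It is also at most

$$
b(1-b)\int_{2/3}^y\frac{1-x}x\,dx\le b(1-b)\Big(\ell-\frac13-\frac{z^2}2\Big)\le b(1-b)\ell\lambda y,
$$

because $\ell-1/3+(\ell\lambda)^2/2<0.0750<\ell\lambda$. So $k(y)\ge0$.

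For $y<2/3$, the first integral vanishes and $k(y)/y$ is nondecreasing. Thus, for some $y_0$, we have $k\le0$ below $y_0$ and $k\ge0$ above it. It follows that $\int e^{T(y-y_0)}k(y)\,dy$ is nondecreasing in $T$. It is positive at $T=6$ by Step 2, and hence for all $T\geq6$. ∎

### Weak and moderate signals

**Lemma 8.** *Fix $t>1$ and let $b=\varphi(1-1/t)$. As $K\to\infty$, uniformly over environments with $M\le\sqrt L$ and $h\le\Psi(t)$, we have $A_E\ge K^{-b-o(1)}$.*

*Proof.* We construct a law under which the true state almost surely wins in the limit, and bound its relative entropy.

**Step 1.** Take $T=O(\sqrt L)$ and the pair from Lemma 7. Put $\chi(v)=ve^v-e^v+1$ and

$$
J=\ell\Psi(t)+\int_0^{x_1}\rho(x)\chi(bTx)\frac{dx}x .
$$

Inequality (3) is equivalent to

$$
\int_0^{x_1}\big[\rho(x)Tx\,e^{bTx}-(e^{Tx}-1)\big]\frac{dx}x\ge\frac Jb . \tag{4}
$$

Fix $\zeta>0$, and set

$$
R=\frac{(1+\zeta)bKL}J,\qquad w_i=Tx_1e^{-i/R},\qquad n=\lceil\ell R\rceil,\qquad n'=\lceil L^{3/4}/\eta\rceil .
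$$

Since $c\delta T\le J\le K^{o(1)}$, we have $R\ge K^{1-o(1)}$, $sRT=O(L)$ and $R/K=O(L/T^2)$.

Below we replace sums over $i$ by $R\int dx/x$, with $x=x_1e^{-i/R}$. The summands are monotone on each side of $n$ and are at most $K^{-1+o(1)}$, so this costs $o(1)$. We also replace $Kp-1$ by $\delta$, a relative error of $K^{-1+o(1)}$. This too costs $o(1)$, because all the centered sums below are at most $K^{o(1)}$.

**Step 2.** Condition on $\tau\ge n+n'$. This event has probability at least $\exp(-(R/K)\ell\Psi(t)-o(L))$. Mute the current regime from age $n$ onward.

Put $m_i'=m_i$ for $i<n$ and $m_i'=U_i$ otherwise. Given $\omega$, these variables are independent. They equal $\omega$ with probability $\pi_i$, where $\pi_i=p$ for $i<n$ and $\pi_i=1/K$ otherwise. Define $Q$ by raising this probability to $q_i=\pi_ie^{bw_i}=o(1)$, keeping the other values equally likely and the law of everything else unchanged. The relative entropy of $Q$ is

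$$
D\le(1+o(1))\sum_i\pi_i\chi(bw_i)=\frac RK\big(J-\ell\Psi(t)\big)+o(L).
$$

Recall that any event $F$ satisfies $\Pr[F]\ge\exp(-(D+\ln2)/Q(F))$. If $Q(d=\omega)\to1$, then (1) gives

$$
A_E\ge\exp(-RJ/K-o(L))=K^{-(1+\zeta)b-o(1)}.
$$

As $\zeta$ is arbitrary, it remains to prove $Q(d=\omega)\to1$.

**Step 3.** Let $X_k=\sum_iw_i(\mathbf 1\{m_i'=k\}-1/K)$. For $k\ne\omega$,

$$
\begin{aligned}
\mu:=\mathbb E_QX_\omega&=\frac RK\int_0^{x_1}\big(\rho(x)e^{bTx}-1\big)T\,dx+o(1),\\
\ln\mathbb E_Qe^{X_k}&\le\frac RK\int_0^{x_1}(e^{Tx}-1-Tx)\frac{dx}x+o(1).
\end{aligned}
$$

By (4), the first quantity exceeds the second by at least $(1+\zeta)L-o(1)$. A union bound shows that, with $Q$-probability tending to one, every rival has $X_k<\mu-\zeta L/2$.

Also, $v^2e^v\le(2+v)\chi(v)$ for $v\ge0$. Hence $\operatorname{Var}_QX_\omega\le\sum_i q_iw_i^2=O((1+T)L)=o(L^2)$. Thus $X_\omega=\mu+o(L)$ in probability.

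**Step 4.** Let $I_i$ indicate that signal $i$ is truthful. The actual centered score of $k$ differs from $X_k$ by at most

$$
Z_k=\sum_{i\ge\tau}w_iI_i\big(\mathbf 1\{\omega_i=k\}+\mathbf 1\{U_i=k\}\big).
$$

Given $\tau$, for $\tau\le i<j$ we have $Q(\omega_i=\omega_j)\le\theta^{j-i}+1/K$ and $Q(U_i=U_j)\le K^{-1/2}$. Consequently,

$$
\mathbb E_Q\sum_kZ_k^2\le CT^2e^{-2n'/R}\Big(sR+\frac{s^2R}\eta+\frac{s^2R^2}{\sqrt K}\Big).
$$

Since $e^{-2n'/R}/\eta\le RL^{-3/4}$ and $sRT=O(L)$, this is $O(L^{3/2})$. Hence $\max_kZ_k=o(L)$ in probability, and the lead established in Step 3 survives. ∎

### The hard environments

Fix $a>0$ and put $x=1/(1+a)$. For each $K$, let $\eta\to0$ with $Ks^2=2a\eta$.

**Lemma 9.** *For fixed $a$ and all large $K$,*

$$
\limsup_{\eta\to0}A_E\le K^{-\varphi(x)+o(1)},\qquad
\limsup_{\eta\to0}A_L\le CK^{-x}L^{-(1-x)/2}.
$$

*Proof.* Let $\bar\Phi$ be the standard normal tail, and define $z$ by $\bar\Phi(z)=1/K$. Then $e^{-z^2/2}\asymp z/K$ and $z\asymp\sqrt L$.

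**Step 1.** We first hold $K$ fixed and pass to a Gaussian problem, uniformly in the weights. Condition on $\tau$, with $\eta\tau$ bounded. Fix a large integer $J$. Call the $J$ weights of largest modulus the *head*, and the others the *tail*. Let $W$ be the smallest modulus in the head and $V$ the Euclidean norm of the tail. At a cost of $Js=o(1)$, replace the head signals by their noise variables. If $V=0$, the accuracy is then $1/K$.

Suppose $0<V\le J^{1/4}W$. Muting the current regime changes the scores by an amount with mean at most $s\sqrt\tau V=O(J^{1/4}W)$. By Erdős (1945), a sum of $n$ random signs with coefficients of modulus at least $W$ lies in a given interval of length $yW$, $y\ge1$, with probability $O(y/\sqrt n)$. Apply this to the head signals that name either of two given states. It shows that two muted scores are within $J^{3/8}W$ with probability $O(J^{-1/8})$. So the accuracy is at most $1/K+O(J^{-1/8})$.

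Suppose instead that $V>J^{1/4}W$. For a sum of independent centered vectors with identity total covariance in a fixed dimension, the error of normal approximation on convex sets is at most a constant times the sum of third absolute moments (Bentkus (2005)). Apply this to the tail, given the states and the head. With error $O(J^{-1/4})+o(1)$, the rule maximizes

$$
G_k+O_k+B\,\mathbf 1\{k=\omega\},\qquad B=\frac{s\sqrt K}V\sum_{i<\tau,\ i\in\text{tail}}w_i .
$$

Here the $G_k$ are independent standard normals, and the vector $O$ is independent of $(G,\omega)$. At $B=0$ the accuracy is $1/K$. The Neyman–Pearson lemma therefore bounds it by $\bar\Phi(z-|B|)$ in general.

Now $B=\sqrt{2a}\int_0^{\eta\tau}f$ for a step function $f$ of unit $L^2$ norm, and $\eta\tau$ converges to a unit exponential variable. Let $\eta\to0$, then $J\to\infty$, and then remove the bound on $\eta\tau$. We obtain

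$$
\limsup A_L\le\sup_{\|f\|_2\le1}\int_0^\infty e^{-u}\,\bar\Phi\big(z-\sqrt{2a}F(u)\big)\,du,\qquad F(u)=\Big|\int_0^uf\Big| . \tag{5}
$$

**Step 2.** For weights $e^{-yi}$ the tail is again geometric. Since

$$
(1-e^{-ny})^2\coth(y/2)\le\kappa n+1,
$$

we have $B^2\le2a\eta(\kappa\tau+1)$. So the bound for $A_E$ is (5) with $F(u)=\sqrt{\kappa u}$. By Cauchy–Schwarz,

$$
u+\tfrac12\big(z-\sqrt{2a\kappa u}\big)_+^2\ge\frac{z^2}{2(1+a\kappa)}=\frac{\varphi(x)z^2}2 .
$$

The integral is therefore at most $Le^{-\varphi(x)z^2/2}+1/K$. This proves the first claim.

**Step 3.** For general $f$ we have $F(u)^2\le u$. With $F_*=\sqrt{2a}\,xz/2$,

$$
u+\tfrac12\big(z-\sqrt{2a}F\big)^2=\tfrac12xz^2+D(u),\qquad D(u)=(u-F^2)+(1+a)(F-F_*)^2 .
$$

Where $z-\sqrt{2a}F<xz/2$, the integrand in (5) is at most $e^{-xz^2/2-cz^2}$. These points contribute at most $Le^{-xz^2/2-cz^2}+1/K$, which is negligible. Elsewhere the integrand is at most $Cz^{-1}e^{-xz^2/2-D(u)}$. It suffices to show that $\{u:D(u)\le y\}$ has measure at most $17y$, since then $\int e^{-D}\le17$.

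If $y>F_*^2/9$, every point of this set satisfies $u\le y+(F_*+\sqrt y)^2\le17y$. Otherwise, let $u<u+v$ be two of its points. Then $u\ge F(u)^2\ge4y$, and

$$
\int_u^\infty f^2\le1-F(u)^2/u\le y/u.
$$

It follows that

$$
u+v-y\le F(u+v)^2\le\big(\sqrt u+\sqrt{vy/u}\big)^2\le u+2\sqrt{vy}+v/4 ,
$$

so $v\le10y$. Thus (5) is at most $Cz^{-1}e^{-xz^2/2}\le CK^{-x}L^{-(1-x)/2}$. ∎

**Lemma 10.** *For fixed $a$ and all large $K$, $\liminf_{\eta\to0}A_B\ge K^{-x}/4$.*

*Proof.* Measure age by $u=\eta i$. By Donsker's theorem, the centered signal counts, multiplied by $\sqrt{K\eta}$, converge jointly with the states to $Y_k-\bar Y$, where

$$
Y_k(u)=W_k(u)+\sqrt{2a}\cdot(\text{time in state }k\text{ during }[0,u]).
$$

The $W_k$ are independent Brownian motions, and regimes have independent unit exponential lengths. The average $\bar Y$ is independent of the states and of the differences $Y_k-\bar Y$, so a randomized rule can simulate it.

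Put $V_k(u)=\sqrt{2a}\,Y_k(u)-(1+a)u$ and $H=(1-x)L$. Say that $k$ *fires* if $V_k$ reaches $H$ before age $L^2$. Consider a rule that chooses a firing state whenever there is one. Firing events are continuity sets, so the limiting accuracy of this rule is a lower bound for $\liminf A_B$.

If $Y_k$ is a pure Brownian motion, $V_k$ ever reaches a level $H'>0$ with probability $e^{-H'/(1-x)}$. For $H'=H$ this is $1/K$. Conditional on reaching $H$, it does so in expected time $O(L)$. The likelihood ratio for the drift up to age $u$, times the probability $e^{-u}$ that the current regime extends that far, equals $e^{V_\omega(u)}$. Hence $\omega$ fires within the current regime with probability

$$
(1-o(1))\,e^H/K=(1-o(1))K^{-x}.
$$

Condition on this event. With probability $1-o(1)$, at most $2L^2$ earlier regimes meet $[0,L^2]$, their states are distinct, and each lasts at most $\sqrt L$. A rival that occupies one of them fires with probability at most $e^{-(H-2a\sqrt L)/(1-x)}=K^{-1+o(1)}$. The other rivals fire independently, each with probability at most $1/K$. So no rival fires with probability at least $1/e-o(1)$. ∎

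### Proof of Theorem 1

Suppose $A_B\ge K^{-x}$. If $M\ge\sqrt L$, Lemma 6 gives $A_E\ge K^{-x-o(1)}$, which suffices because $\varphi(x)\ge x$.

Otherwise fix $t>t'>1/(1-x)$, and put $1-\zeta=(t'-1)/(t-1)$. Suppose $h>\Psi(t)$. Convexity gives $\Psi(t')\le(1-\zeta)h$, and $\Psi(t')\le K$ for large $K$. Lemma 4(a) with $\nu=1$ then gives $A_B=O(K^{-1+1/t'})=o(K^{-x})$, a contradiction. Hence $h\le\Psi(t)$, and Lemma 8 gives $A_E\ge K^{-\varphi(1-1/t)-o(1)}$. Let $t\downarrow1/(1-x)$.

For the converse, apply Lemmas 9 and 10 with any exponent $x'<x$. For large $K$ and small $\eta$ they give $A_B\ge K^{-x}$ and $A_E\le K^{-\varphi(x')+o(1)}$. Let $x'\uparrow x$. ∎

### Proof of Theorem 2

The bound for every $K$ follows from Lemmas 4(b) and 5. Lemmas 9 and 10 with $a=1/\sqrt\kappa$ give $\Gamma_E(K)\le K^{-\gamma+o(1)}$.

For the matching lower bound, take any sequence of environments with $K\to\infty$. Passing to a subsequence, assume $A_B=K^{-x+o(1)}$ for some $x\in[0,1]$. There are three cases.

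1. Suppose $x<1-\gamma$. Theorem 1 and continuity of $\varphi$ give $A_E\ge K^{-\varphi(x)-o(1)}$. Since $\varphi(x)\le x+\gamma<1$, subtracting $1/K$ is harmless. Thus $\Delta_E/\Delta_B\ge K^{-\gamma-o(1)}$.
2. Suppose $x\ge1-\gamma$ and $\sigma>1/40$. Lemma 5 gives $\Delta_E\ge K^{-1-o(1)}$, and the same bound follows.
3. Suppose $\sigma\le1/40$. Lemma 4(b) with $q=20$ and Lemma 5 give $\Delta_E/\Delta_B\ge K^{-1/20-o(1)}$. This suffices because $1/20<\gamma$. ∎

### Proof of Theorem 3

Lemmas 9 and 10 give $\Gamma_L(K)\le CL^{-(1-x)/2}$ for every fixed $x\in(0,1)$ and large $K$. This proves the upper bound.

For the lower bound, let $G=\sup_n\theta^{n-1}g_n$. By (1), $\Delta_W\ge G$. Let $\mathrm{TV}_n$ be the total variation distance between the laws of $n$ signals from two distinct constant states. The formula $1/K+g_n=K^{-1}\sum_{m}\max_k\Pr[m\mid k]$, where $m$ ranges over signal strings of length $n$, gives

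$$
\mathrm{TV}_n/K\le g_n\le\mathrm{TV}_n.
$$

Put $n_0=\lceil1/\eta\rceil$, so that $g_{n_0}\le eG$. By subadditivity, $\mathrm{TV}_n\le\lceil n/n_0\rceil\mathrm{TV}_{n_0}$. With $u=\eta(n-1)$, it follows that

$$
\theta^{n-1}g_n\le eKG(1+u)e^{-u}\le2eKG\,e^{-u/2}.
$$

In (2), the terms with $u\le2L$ sum to at most $(2L+1)G$. The others sum to at most $2eG(1-\theta)/(1-\sqrt\theta)\le4eG$. Hence $\Delta_B\le(2L+12)\Delta_W$. ∎
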